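# The Price of Natural Strategies under Non-Refillable Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural strategies describe bounded agents by ordered lists of rules with regular-expression guards. The logic HumanATL[$\mathcal F$] combines them with fuzzy goals and non-refillable budgets. Guards read the visited states but not the resources spent, so agents must reconstruct their spending from the history. We determine the worst-case cost of doing so. For $d$ agents with individual budgets and total budget $b$, rule lists of size $k$ that may consult the spending can be replaced by a natural strategy of complexity $k^2b^{O(d\log b)}$. The exponent is optimal up to a constant factor whenever $d\ge2$ and $b$ exceeds a fixed polynomial in $d$. Indeed, some games with $O(b)$ propositions and exponentially many states are won by such lists of size $O(b^2)$, yet require natural strategies of complexity $b^{\Omega(d\log b)}$. We then consider games with $N$ distinguishable states, a free idle action and binary costs. Exact budgets can force complexity $2^{\Omega(N)}$ for two agents. In contrast, for fixed $d$ and $\varepsilon>0$, enlarging the budgets by a factor $1+\varepsilon$ lets a natural strategy of complexity $N^{O(\log\log N)}$ match the best fuzzy value of any strategy under the original budgets.

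## 1 INTRODUCTION

Alternating-time Temporal Logic (Alur, Henzinger, and Kupferman 2002) credits a coalition with an ability whenever some function from histories to actions enforces its goal. Natural strategic ability (Jamroga, Malvone, and Murano 2019) also requires that this function be written as a short list of guarded rules. Aruta et al. (2025) added action costs and graded goals. In their logic HumanATL[$\mathcal F$], the operator $\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}$ bounds both the size $k$ of the rules and the amount $b$ that the coalition spends. Each agent also has a budget of its own.

The two bounds interact. When two drones have separate batteries, the choice of which one performs a task depends on the charge that each has left. A guard cannot test the charge, so it has to describe the histories that lead to it. This raises a basic question about the logic: *how long must the rules be for a coalition to make full use of its budgets?* The answer tells us how much ability is lost by requiring natural strategies, and how large $k$ must be before nothing is lost.

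**Our Contribution.** We compare natural strategies with *metered* strategies, which are memoryless rule lists that may test how much each member of the coalition has spent. As in HumanATL[$\mathcal F$], histories record states and not actions. We assume that agents can idle for free.

1. *Removing the meters costs a factor $b^{\Theta(d\log b)}$ in the worst case.* A metered strategy of complexity $k$ for $d$ agents that respects the budgets has a natural equivalent of complexity $k^2b^{O(d\log b)}$, whatever the number of states (Theorem 1). For $d\ge2$ and $b\ge d^{104}$, the exponent is optimal up to a constant factor (Theorem 2). The witnessing games have $O(b)$ propositions and exponentially many states. We have not optimized constants.
2. *Natural ability reaches unrestricted ability at a quasi-polynomial bound.* If the $N$ states have distinct labels, complexity $N^{O(1)}b^{O(d\log b)}$ attains the optimal fuzzy value of every until or release goal (Theorem 3).
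3. *A small overdraft removes an exponential blow-up.* In the same setting, for fixed $d$ and $\varepsilon$, enlarging the budgets by a factor $1+\varepsilon$ reduces the bound to $N^{O(\log\log N)}$, however large the costs are (Theorem 4). The strategy is constructed directly, without enumerating candidates. Without the overdraft, two agents may need complexity $2^{\Omega(N)}$ (Theorem 5).

**Related Works.** Aruta et al. (2025) study model checking for a given $k$, and Aruta et al. (2026) use language models to propose candidate natural strategies. Resource-bounded ability without a size bound goes back to Alechina et al. (2010). Brihaye and Goeminne (2023) solve reachability games with several costs and show that memory is needed. We know of no earlier bounds on the size of the natural strategies that budgets require.

Converting an $n$-state acyclic automaton into a *single* regular expression takes size $n^{\Theta(\log n)}$ in the worst case. The upper bound is by divide and conquer (Ehrenfeucht and Zeiger 1976; Ellul et al. 2005), which we also use. The lower bound is due to Gruber and Johannsen (2008). Cseresnyes and Seiwert (2021) sharpened it using the log-product method (Hrubeš and Yehudayoff 2011).

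These lower bounds do not apply to natural strategies, because a rule may be wrong wherever an earlier rule takes precedence. For example, the words with exactly $n$ zeros and $n$ ones need an expression of size $n^{\Omega(\log n)}$ (Cseresnyes and Seiwert 2021). A list of linear size recognizes them by first rejecting words with too many or too few of either letter. Our main technical result is a tight lower bound for *ordered lists* of expressions over a large alphabet (Proposition 1). Its proof adapts the deletion argument for lists of rectangles (Impagliazzo and Williams 2010; see also Chattopadhyay et al. 2019). It also uses the shallow separator structure of the automaton of an expression, as in Gruber and Holzer (2008).

Theorem 4 combines standard cost scaling (see Papadimitriou and Yannakakis 2000) with binary merging in the style of Bentley and Saxe (1980).

**Outline.** Section 2 recalls the framework, and Section 3 introduces metered strategies. Section 4 proves the matching bounds. Section 5 treats synthesis and overdrafts. Section 6 concludes.

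## 2 PRELIMINARIES

We follow the framework of Aruta et al. (2025). Logarithms are binary, and vectors are compared coordinatewise.

### 2.1 Resource-Bounded Fuzzy Concurrent Game Structures

An rfCGS $G$ has finite sets of agents, actions, propositions and states, and an initial state $st_I$. A labelling gives each proposition $p$ a degree $\ell(st,p)\in[0,1]$ at each state $st$. At every step all agents simultaneously choose available actions, which determine the next state. Agent $a$ pays $consume(a,\alpha)\in\mathbb N$ for action $\alpha$ and has a budget $res(a)\in\mathbb N$. We assume that every agent has an action $idle$ of cost $0$, available everywhere.

We call $G$ *observable* if distinct states have distinct labels. A *history* is a finite nonempty sequence of states. A *strategy* of a coalition $A$ maps histories to available joint actions of $A$. Its *outcomes* are the infinite paths from $st_I$ that are consistent with it. Throughout, $d=|A|$.

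### 2.2 Natural Strategies

A *condition* is a Boolean combination of $\top$, $\bot$ and atomic tests $p\ge c$, evaluated on one state. A *guard* is a regular expression over conditions, built with $\cup$, $\cdot$ and ${}^*$. Its size is its number of symbols, where an atomic test counts as one.

A *natural strategy* (with recall) of an agent is an ordered list of rules $(r,\alpha)$, whose last guard is $\top^*$. The action $\alpha$ must be available at the end of every history that matches $r$. The agent follows the first rule whose guard matches the history. The *complexity* of a collective natural strategy is the total size of the guards of all its members.

In an observable structure with $N$ states, a conjunction of fewer than $N$ tests or negated tests identifies any given state. Hence every set $Z$ of states is defined by a condition $\varphi_Z$ of size $O(N^2)$.

### 2.3 Budgets and Fuzzy Goals

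Fix a total budget $b\ge2$. A strategy is *affordable* if, along every outcome, each $a\in A$ spends at most $res(a)$ and the coalition spends at most $b$.

Let $\psi_1,\psi_2$ be state formulas with values in $[0,1]$. On a path $st_1st_2\cdots$, the goals $\psi_1\mathbf U\psi_2$ and $\psi_1\mathbf R\psi_2$ have the respective values

$$\max_j\min\Big(\psi_2(st_j),\min_{i<j}\psi_1(st_i)\Big)\quad\text{and}\quad\min_j\max\Big(\psi_2(st_j),\max_{i<j}\psi_1(st_i)\Big).$$

The *value* of a strategy is the least value of its outcomes. The operator $\langle\!\langle A\rangle\!\rangle^{\le k}_{\le b}$ returns the best value of an affordable natural strategy of complexity at most $k$.

## 3 METERED STRATEGIES

To isolate the cost of bookkeeping, we consider agents that are shown the coalition's spending.

**Definition 1.** Let $z\in\mathbb N^A$ record what each member of $A$ has spent so far. A *metered strategy* gives each member an ordered list of rules $(\varphi,\alpha)$, whose last guard is $\top$. Here $\varphi$ is a Boolean combination of atomic tests on the current state and *meter tests* $z_a\ge c$ with $a\in A$. The action $\alpha$ must be available whenever $\varphi$ holds. The first applicable rule is followed, and the complexity is the total size of the guards.

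**Example 1.** A carrier and an escort have three battery units each. On each of three legs of a flight, a gust forces one of them to spend a unit. At the destination, one of them must lift a load at cost two. A metered strategy lets the escort lift if $z_{carrier}\ge2$, and the carrier otherwise. A natural strategy replaces this test by the guard $\top^*\cdot g\cdot\top^*\cdot g\cdot\top^*\cdot dest$, where $g$ says that the gust hits the carrier.

In this example the spending is a simple count. In general it depends on earlier decisions, which themselves depended on the spending.

## 4 THE PRICE OF NATURAL STRATEGIES

In this section we determine the worst-case cost of removing the meters.

### 4.1 Upper Bound

We give a construction that also allows rounding, which Section 5 will need. A *bookkeeping scheme* consists of:

- a cost $\gamma(\alpha)\in\mathbb N^D$ for each joint action $\alpha$ of $A$;
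- an available joint action $act(st,z)$ for each state $st$ and each $z\in\mathbb N^D$;
- a rounding map $\rho:\mathbb N^D\to\mathbb N^D$ such that $\rho(u)=0$ iff $u=0$.

The scheme keeps a stack, initially empty, of entries $(j,u)$ with *level* $j$ and *summary* $u$. Its *meter* $z$ is the sum of the summaries on the stack. At state $st$ it plays $\alpha=act(st,z)$. If $\gamma(\alpha)=0$, the stack is unchanged. Otherwise the step is *paid*, and the scheme pushes $(0,\rho(\gamma(\alpha)))$. Then, while the top two entries $(j,u),(j,u')$ have the same level, it replaces them by $(j+1,\rho(u+u'))$. An entry of level $j$ thus accounts for $2^j$ paid steps.

Fix $J\ge1$ and a finite nonempty set $F$ of nonzero vectors. A history is *tame* if, on arrival at its last state, fewer than $2^J$ steps have been paid and every summary created so far lies in $F$.

**Lemma 1.** *Suppose that for every $z$:*

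1. *each set $\{st:\rho(\gamma(act(st,z)))=u\}$ is defined by a condition $\chi_{z,u}$ of size at most $K$;*
2. *$act(\cdot,z)$ is given by ordered lists of condition–action rules, one per agent, of total size at most $K$.*

*Then a natural strategy of complexity $K^2(2|F|)^{O(J)}$ agrees with the scheme on all tame histories.*

*Proof.* For $u\in F$ define

$$E_0(z,u)=\chi_{z,0}^*\cdot\chi_{z,u},\qquad E_{j+1}(z,u)=\bigcup_{\substack{u',u''\in F\\ \rho(u'+u'')=u}}E_j(z,u')\cdot E_j(z+u',u''),$$

where an empty union is $\bot$. Suppose that the stack has meter $z$ and that all its levels are at least $j$. We claim that a sequence of states matches $E_j(z,u)$ iff processing it from this stack has the following effect:

- exactly $2^j$ steps are paid, including the last one;
- all summaries created at levels at most $j$ lie in $F$;
- the entry created at level $j$ has summary $u$.

The case $j=0$ is immediate. For $j+1$, the first $2^j$ paid steps create an entry $(j,u')$. It is not merged, since all older entries have higher levels. The meter is now $z+u'$, so the induction hypothesis applies to the next $2^j$ paid steps. These create $(j,u'')$, which merges with $(j,u')$ as in the recursion. This proves the claim.

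Consider a stack $\kappa=(j_1,u_1)\cdots(j_m,u_m)$ with $J>j_1>\dots>j_m\ge0$ and all $u_i\in F$. Put $z_i=u_1+\dots+u_i$, with $z_0=0$, and

$$P_\kappa=E_{j_1}(z_0,u_1)\cdots E_{j_m}(z_{m-1},u_m)\cdot\chi_{z_m,0}^*.$$

By the claim, a tame history with its last state deleted matches $P_\kappa$ exactly when $\kappa$ is the current stack. For each $\kappa$, give each agent the rules $(P_\kappa\cdot\varphi,\alpha)$, where $(\varphi,\alpha)$ runs in order through its list for $act(\cdot,z_m)$. End with $(\top^*,idle)$. This strategy agrees with the scheme on tame histories.

The expressions $E_0$ have size at most $2K+2$, and each level multiplies the size bound by at most $4|F|^2$. There are at most $(|F|+1)^J$ stacks, each contributing at most $K$ rules. The bound follows. ∎

**Theorem 1.** *In any rfCGS, every affordable metered strategy of complexity $k$ can be replaced by a natural strategy of complexity $k^2b^{O(d\log b)}$ that has the same outcomes and plays the same actions on them. In particular, the latter is affordable and has the same value for every goal.*

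*Proof.* Let $\gamma$ list the costs of the $d$ agents, let $act$ be the metered strategy, and let $\rho$ be the identity. The meter is then the true spending. Let $F$ consist of the nonzero vectors with coordinate sum at most $b$, so that $|F|\le(b+1)^d$, and let $J=\lfloor\log b\rfloor+1$. By affordability, every prefix of an outcome is tame.

For fixed $z$, the meter tests become constants. For an agent with guards $\varphi_1,\varphi_2,\dots$, we express "the chosen action costs $c$" by working backwards through its list, starting from $\bot$. We put $\theta_i=\varphi_i\vee\theta_{i+1}$ if rule $i$ costs $c$, and $\theta_i=\neg\varphi_i\wedge\theta_{i+1}$ otherwise. A conjunction over the agents gives $\chi_{z,u}$, of size $O(k)$. So Lemma 1 applies with $K=O(k)$. By induction on the length of histories, the two strategies have the same outcomes. ∎

### 4.2 A Lower Bound for Ordered Lists

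Fix integers $\mu\ge4$, $n=4^\mu$, $w=n^{10}$ and $1\le e\le n$. Let

$$X=\{0,\dots,w-1\}^e,\qquad Y=(\{0,1\}^w)^e.$$

An element $\xi\in X$ consists of $e$ pointers, and an element $\tau\in Y$ consists of $e$ tables. Write $\langle\tau,\xi\rangle=\bigoplus_{i=1}^e\tau^i[\xi^i]$. For $x\in X^n$ and $y\in Y^n$, define a word and a bit by

$$h(x,y)=start\;(1,x_1,y_1)\cdots(n,x_n,y_n)\;ask,\qquad f(x,y)=\bigoplus_{t=2}^n\langle y_t,x_{t-1}\rangle.$$

Thus each letter supplies the pointers into the tables of the next letter.

**Proposition 1.** *Consider an ordered list of regular expressions, each with an output bit, whose leaves denote arbitrary sets of letters. Suppose that, for all $x,y$, some expression matches $h(x,y)$ and the first such expression has output $f(x,y)$. Then the syntax trees have more than $n^{e\mu}$ nodes in total.*

*Proof.* Let $M$ be the number of nodes. The plan is to restrict the tables so that the first relevant rule must narrow down every pointer. We then show that it must do so independently at $\mu$ positions, which only a large list can achieve.

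*Step 1: automata.* Give each node $v$ three states $in_v,mid_v,out_v$. A leaf has a transition from $in_v$ to $out_v$ that reads any letter of its set. All other transitions read nothing:

- for a union, $in_v\to in_u$ and $out_u\to out_v$ for each child $u$;
- for a concatenation with children $u,u'$, the transitions $in_v\to in_u$, $out_u\to mid_v\to in_{u'}$ and $out_{u'}\to out_v$;
- for a star with child $u$, the transitions $in_v\to in_u$, $out_u\to in_v$ and $in_v\to out_v$.

A rule matches a word iff some path from $in$ to $out$ of its root reads that word. Every transition stays at one node or follows an edge of the syntax tree.

*Step 2: restricting the tables.* Fix $t$. For a leaf $\lambda$ and $\xi\in X$, let

$$Sat(\lambda,t,\xi)=\{\tau\in Y:\lambda\text{ contains the letter }(t,\xi,\tau)\}.$$

There are at most $Mw^e$ such sets. Start with $Y_t=Y$. While one of these sets meets $Y_t$ in at least one but fewer than $|Y|/(Mw^e)$ elements, remove its elements from $Y_t$. Each set is removed at most once, so $Y_t$ remains nonempty. At the end, every set $Sat(\lambda,t,\xi)\cap Y_t$ is empty or has at least $2^{-s}|Y|$ elements, where $s=\log(Mw^e)$.

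When this set is nonempty, let $Fix(\lambda,t,\xi)$ consist of the $\xi'\in X$ for which the $\mathbb F_2$-linear form $\langle\cdot,\xi'\rangle$ is constant on it. If these forms span a space of dimension $r$, the set lies in an affine subspace of codimension $r$. Hence $r\le s$. Restricted to the $i$-th table, the forms become coordinate functions, and distinct coordinate functions are independent. So the $i$-th pointer takes at most $s$ values in $Fix(\lambda,t,\xi)$, and

$$|Fix(\lambda,t,\xi)|\le s^e.\tag{1}$$

*Step 3: using the order.* A *run on $x$* is an accepting path that reads $h(x,y)$ for some $y\in\prod_tY_t$. Since $\prod_tY_t$ is a product, this can be checked letter by letter. The path must use $n+2$ leaves, the first containing $start$ and the last containing $ask$. For each $t$, the leaf $\lambda_t$ used for letter $t$ must satisfy $Sat(\lambda_t,t,x_t)\cap Y_t\ne\emptyset$.

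Let $first(x)$ be the earliest rule that has a run on $x$. We claim that **every** run of this rule on $x$ satisfies

$$x_{t-1}\in Fix(\lambda_t,t,x_t)\qquad(2\le t\le n).\tag{2}$$

Indeed, let $y$ range over $\prod_t(Sat(\lambda_t,t,x_t)\cap Y_t)$. All these words $h(x,y)$ match rule $first(x)$, and by minimality they match no earlier rule. So $f(x,y)$ is constant on this product. Varying $y_t$ alone gives (2).

*Step 4: signatures.* Decompose each syntax tree by deleting a node that leaves components of at most half the size, and continuing in each component. Let $Comp(u)$ be the component containing $u$ just before its deletion. The decomposition has two properties:

- every node lies in $Comp(u)$ for at most $\log M+1$ nodes $u$;
- if $u$ is the first deleted node of a connected set $Z$, then $Z\subseteq Comp(u)$.

A run is *at gap $c$* when it has read letter $c$ but not letter $c+1$. For an interval $I$ of gaps, the nodes visited at gaps in $I$ form a connected set $Z(I)$.

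Given a run, start with $I_1=\{1,\dots,n-1\}$. For $j=1,\dots,2\mu$, let $u_j$ be the first deleted node of $Z(I_j)$. Record a pair $(c,q)$ such that the run visits the state $q$ of $u_j$ at the gap $c\in I_j$. Let $I_{j+1}$ be the longer of the two intervals into which $c$ splits $I_j$, excluding $c$. Since $|I_j|\ge2^{2\mu-j+1}-1$, all $2\mu$ choices are possible.

The recorded pairs, sorted by gap, form the *signature* $(c_1,q_1),\dots,(c_{2\mu},q_{2\mu})$ of the run, where $c_1<\dots<c_{2\mu}$. For every $j$ we have $u_{2\mu}\in Z(I_j)\subseteq Comp(u_j)$. So once $u_{2\mu}$ is known, each recorded state has at most $3(\log M+1)$ possible values. The number of signatures is therefore at most

$$M\,\big(3n(\log M+1)\big)^{2\mu}.\tag{3}$$

*Step 5: splicing.* For each $x$, choose one run of rule $first(x)$ on $x$, and take its signature. Fix a signature and put $C=\{c_1,c_3,\dots,c_{2\mu-1}\}$. Suppose that $x$ and $x'$ both have this signature and agree outside $C$.

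For each $j\le\mu$, take the part of the run of $x$ between the visits $(c_{2j-1},q_{2j-1})$ and $(c_{2j},q_{2j})$. Replace it by the corresponding part of the run of $x'$. These parts read the letters $c_{2j-1}+1,\dots,c_{2j}$, on which $x$ and $x'$ agree. The result is thus again a run of rule $first(x)$ on $x$, and (2) gives

$$x_c\in Fix(\lambda'_{c+1},c+1,x'_{c+1})\qquad(c\in C),$$

where the $\lambda'_t$ are the leaves of the run of $x'$. Holding $x'$ fixed, (1) leaves at most $s^{e\mu}$ possibilities for $x$.

Hence each signature serves at most $w^{e(n-\mu)}s^{e\mu}$ of the $w^{en}$ sequences $x$. Together with (3), this gives

$$M\,\big(3n(\log M+1)\big)^{2\mu}\ge(w/s)^{e\mu}.\tag{4}$$

Suppose that $M\le n^{e\mu}$, so that $\log M\le2e\mu^2$. Since $e\le n=4^\mu$ and $\mu\ge4$,

$$s\le e(2\mu^2+20\mu)\le n^2,\qquad3(\log M+1)\le e(6\mu^2+3)\le n^2.$$

Now (4) yields $M\ge n^{8e\mu-6\mu}\ge n^{2e\mu}$, a contradiction. ∎

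For $e=1$, an acyclic deterministic automaton with $O(n^{11})$ states computes $f$. Over large alphabets, the $n^{\Omega(\log n)}$ blow-up from acyclic automata therefore persists for ordered lists of expressions.

### 4.3 From Lists to Games

We now force a coalition to compute $f$. Each pair of agents will store a pointer and a bit in the difference between their spendings.

**Theorem 2.** *For all $d\ge2$ and $b\ge d^{104}$, there is an observable rfCGS with $O(b)$ crisp propositions and a coalition of $d$ agents such that, with total budget $b$:*

1. *an affordable metered strategy of complexity $O(b^2)$ enforces $\top\,\mathbf U\,goal$;*
2. *every affordable natural strategy that enforces $\top\,\mathbf U\,goal$ has complexity $b^{\Omega(d\log b)}$.*

*Proof.* Put $\mu=\lfloor(\log b)/26\rfloor$ and $e=\lfloor d/2\rfloor$, and define $n,w$ as in Section 4.2. Then $\mu\ge4$, $n^{13}\le b$ and $n>b^{1/13}/4\ge e$. Let $Q=2w-1$ and $H=(n+1)Q$.

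*Agents.* The coalition consists of pairs $a_i,\bar a_i$ for $i\le e$, each agent having budget $H$. If $d$ is odd, we add an agent that can only idle. Since $2eH\le8n^{12}\le b$, the total budget imposes no further constraint. An action of a paired agent consists of a *message* in $\{0,\dots,Q\}$ and a *payment* in $\{0,\dots,H\}$, which is its cost. All actions are always available. One further agent, the environment, is outside the coalition.

*Registers.* A number $q\in\{0,\dots,Q\}$ encodes the pointer $\lfloor q/2\rfloor$ and the bit $q\bmod2$. At the letter $(t,\xi,\tau)$, the update of register $i$ is $\delta_i(q)=2\xi^i$ if $t=1$, and otherwise

$$\delta_i(q)=2\xi^i+\big((q\bmod2)\oplus\tau^i[\lfloor q/2\rfloor]\big).$$

*States and transitions.* The states $goal$ and $fail$ are absorbing. Write $u_i$ for the current message of $a_i$. Any payment other than those prescribed below leads to $fail$.

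- At the initial state $start$, everyone pays $0$. The environment picks any letter $(1,\xi,\tau)$ as the next state.
- At a letter $(t,\xi,\tau)$, agent $a_i$ pays $Q+\delta_i(u_i)-u_i$ and $\bar a_i$ pays $Q-\delta_i(u_i)+u_i$. The environment simultaneously chooses to audit or to continue. Auditing leads to $audit(t,(\delta_i(u_i))_i)$. Continuing leads to a letter $(t+1,\xi',\tau')$ of its choice, or to $ask$ if $t=n$.
- At $audit(t,(\hat q_i)_i)$, agent $a_i$ pays $H-tQ-\hat q_i$ and $\bar a_i$ pays $H-tQ+\hat q_i$. The next state is $goal$.
- At $ask$, everyone pays $0$. The next state is $final(o)$, where $o=u_1\bmod2$.
- At $final(o)$, agent $a_i$ pays $Q-u_i$ and $\bar a_i$ pays $Q+u_i$. The next state is $goal$ if $\bigoplus_i(u_i\bmod2)=o$, and $fail$ otherwise.

We use one proposition for each kind of state, for each value of $t$, $\xi^i$, $\hat q_i$ and $o$, and for each table bit. These $O(n+ew)=O(b)$ propositions distinguish all states.

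*Truthful play.* Start with registers $q_i=0$ and apply $\delta_i$ at each letter. Suppose that $a_i$ announces $u_i=q_i$ at each letter. By induction, after leaving letter $t$ the pair has spent

$$(tQ+q_i,\;tQ-q_i),\tag{5}$$

where $q_i$ is the updated register. An audit then brings both totals to exactly $H$. So does a truthful announcement at $final(o)$. After letter $n$ we have $\bigoplus_i(q_i\bmod2)=f(x,y)$. Announcing this bit at $ask$ therefore reaches $goal$ within budget.

By (5), a metered strategy reads $q_i$ from $t$ and $z_{a_i}$. At the letters, each agent needs one constant-size rule for each choice of $t$, $q_i$, $\xi^i$ and the relevant table bit. This gives $O(nw^2)$ rules per agent. The audit and final states need $O(nw)$ more. At $ask$, each bit $q_i\bmod2$ is a formula of size $O(w)$, so the parity of the $e$ bits is a formula of size $O(e^2w)$. The total is $O(enw^2+e^2w)=O(b^2)$, which proves the first claim.

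*Truthfulness is forced.* Take any affordable strategy that always reaches $goal$. It makes the prescribed payments on all outcomes. Suppose that, on some outcome, the first false announcement at a letter is $u_i\ne q_i$. If the environment audits at that step, the pair ends with the totals

$$H+(q_i-u_i)\quad\text{and}\quad H-(q_i-u_i),$$

one of which exceeds its budget. A false announcement at $final(o)$ gives the same totals. All these announcements are therefore true, and hence $o=f(x,y)$.

Every word $h(x,y)$ is a prefix of an outcome. If the strategy is natural, the list of $a_1$ thus satisfies the hypothesis of Proposition 1, with the parity of the message as output. Its complexity exceeds $n^{e\mu}=2^{2e\mu^2}=b^{\Omega(d\log b)}$. ∎

The difficulty comes from the individual budgets. With only the total budget $b$, the coalition wins this game without memory by always sending the message $0$.

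## 5 SYNTHESIS

In this section $G$ is observable and has $N$ states. We fix an until or release goal, and let $v^*$ be the best value of an affordable strategy of any kind.

### 5.1 Exact Budgets

Fix a threshold $v$. For $\psi_1\mathbf U\psi_2$, let $S=\{\psi_1\ge v\}$ and $T=\{\psi_2\ge v\}$. For $\psi_1\mathbf R\psi_2$, let $S=\{\psi_2\ge v\}$ and $T=S\cap\{\psi_1\ge v\}$. A path has value at least $v$ iff it reaches $T$ through $S$ or, for release, stays in $S$ forever. We call such paths *winning*.

Fix a cost map $\gamma$ into $\mathbb N^D$ under which idling is free. A *reserve* $r\in\mathbb N^D$ is *sufficient* at $st$ if some strategy wins from $st$ and spends at most $r$ on every outcome. Larger reserves remain sufficient.

If $st\notin T$ and $r$ is sufficient at $st$, then $st\in S$. Moreover, there is a joint action $\alpha=move(st,r)$ such that $\gamma(\alpha)\le r$ and $r-\gamma(\alpha)$ is sufficient at every $\alpha$-successor.

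For until goals, let $rank(st,r)$ be the least number of steps within which the coalition can win with reserve $r$. It is finite for sufficient $r$ by König's lemma, and it does not increase with $r$. We choose $move$ so that $rank(st',r-\gamma(\alpha))<rank(st,r)$ for every $\alpha$-successor $st'$.

The next lemma extends a known observation on reachability games (Alur and Raghothaman 2013; Brihaye and Goeminne 2023) to both kinds of goal.

**Lemma 2.** *If $\beta$ is sufficient at $st_I$, some winning strategy spends at most $\beta$ and has at most $N$ paid steps on every outcome.*

*Proof.* Start with $r=\beta$. At each state $st$, lower $r$ to a minimal sufficient reserve, play $move(st,r)$, and subtract its cost. Idle once $T$ is reached. The reserve never increases, so it is eventually constant. For an until goal, the rank then decreases at every step before $T$, so $T$ is reached. Hence the strategy wins.

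If a state is visited twice before $T$, the two reserves used there are comparable and minimal, and therefore equal. The earlier visit was thus free. So each state accounts for at most one paid step. ∎

The following lemma shows that a meter may be rounded down without losing the goal.

**Lemma 3.** *Let $\beta$ be sufficient at $st_I$, and let $\rho(u)\le u$ for all $u$. Put $act(st,z)=move(st,\beta-z)$ where this is defined, and idle otherwise. Then every outcome of the bookkeeping scheme is winning. Until $T$ is reached, the meter and all created summaries are at most $\beta$.*

*Proof.* We maintain the invariant that $z\le\beta$ and that $\beta-z$ is sufficient at the current state. After playing $\alpha$, the new meter $z'$ and all new summaries are at most $z+\gamma(\alpha)\le\beta$. So $\beta-z'\ge\beta-z-\gamma(\alpha)$, which preserves the invariant. For until goals, the same inequality shows that the rank decreases. ∎

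From now on, $c(\alpha)\in\mathbb N^{d+1}$ lists the $d$ individual costs of $\alpha$ and their sum. The vector $\beta^0$ lists the individual budgets and $b$.

**Theorem 3.** *In an observable rfCGS with $N$ states, for every until or release goal, an affordable natural strategy of complexity $N^{O(1)}b^{O(d\log b)}$ attains $v^*$. If $d=1$, or if $res(a)\ge b$ for all $a\in A$, complexity $O(dN^2)$ suffices.*

*Proof.* Apply Lemma 3 with $v=v^*$, $\gamma=c$, $\beta=\beta^0$ and $\rho$ the identity. Let $F$ consist of the nonzero vectors with all coordinates at most $b$, and let $J=\lfloor\log b\rfloor+1$. All outcome prefixes up to the first visit to $T$ are tame. By observability, Lemma 1 applies with $K=O(dN^2)$. Finally, put the rule $(\top^*\cdot\varphi_T\cdot\top^*,idle)$ at the head of every list.

In the two special cases there is only one constraint, so we may take $D=1$. Minimal reserves are then unique. Before $T$, the strategy of Lemma 2 therefore depends only on the current state. The head rule and one rule per state suffice for each agent. ∎

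### 5.2 Budgets with an Overdraft

When costs are written in binary, the bound of Theorem 3 can be exponential in the size of the model. A small overdraft removes the dependence on $b$.

**Theorem 4.** *Let $G$ be observable with $N$ states, let $0<\varepsilon\le1$ be rational, and put $L=4dN/\varepsilon$. For every until or release goal, there is a natural strategy of value at least $v^*$ and complexity*

$$L^{O\left(d\,\log\frac{\log L}{\varepsilon}\right)}$$

*that exceeds no individual or total budget by more than a factor $1+\varepsilon$. Given the values of $\psi_1$ and $\psi_2$, it can be computed in time polynomial in the input size and this bound. For fixed $d$ and $\varepsilon$, the bound is $N^{O(\log\log N)}$.*

*Proof.* Let $v=v^*$, $D=d+1$ and $B=\lfloor4N/\varepsilon\rfloor+N$.

*Scaling.* If $\beta_i^0>0$, put

$$\theta_i=\frac{\varepsilon\beta^0_i}{4N},\qquad\gamma_i(\alpha)=\lceil c_i(\alpha)/\theta_i\rceil,\qquad\beta_i=B.$$

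If $\beta_i^0=0$, put $\gamma_i=c_i$ and $\beta_i=0$. The strategy of Lemma 2 for $c$ and $\beta^0$ pays at most $N$ times. In each scaled coordinate, its $\gamma$-cost is thus an integer not exceeding $4N/\varepsilon+N$. So $\beta$ is sufficient at $st_I$ for $\gamma$.

*Rounding.* Put

$$J=\lceil\log(2DB)\rceil+1,\qquad\eta=\frac{\varepsilon}{4(J+1)},\qquad p=\lceil\log(1/\eta)\rceil+1.$$

Let $\rho$ keep the $p$ leading binary digits of each coordinate and set the others to zero. Then $(1-\eta)u\le\rho(u)\le u$ and $\rho(\rho(u))=\rho(u)$. Let $F$ consist of the nonzero $u\le\beta$ with $\rho(u)=u$. We have $|F|\le(2^p(\log B+1))^D$. By Lemma 3 the resulting scheme wins, and all summaries created before $T$ lie in $F$.

*Spending.* Consider an outcome prefix that does not go beyond the first visit to $T$. Let $m$ be its number of paid steps and $\Gamma$ its total $\gamma$-cost. By induction on $j$, a summary of level $j$ is at least $(1-\eta)^{j+1}$ times the $\gamma$-cost of the steps it accounts for. As long as $m\le2^J$, all levels are at most $J$, and so

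$$(1-\varepsilon/4)\,\Gamma\le(1-\eta)^{J+1}\Gamma\le z\le\beta.\tag{6}$$

Summing the coordinates gives $\frac34m\le DB$. Hence $m$ never reaches $2^J$, and all such prefixes are tame and satisfy (6). If $\beta_i^0=0$, nothing is spent in coordinate $i$. Otherwise the true spending is at most

$$\theta_i\Gamma_i\le\frac{\theta_iB}{1-\varepsilon/4}\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\beta^0_i\le(1+\varepsilon)\beta_i^0.$$

*Size and time.* Apply Lemma 1 with $K=O(dN^2)$, and add the head rule that idles once $T$ is reached. We have $J=O(\log L)$ and $\log(2|F|)=O(d\log(J/\varepsilon))$, which gives the stated complexity.

The sufficient reserves and the function $move$ are obtained by solving a reachability or safety game on the $N(B+1)^D$ or fewer pairs $(st,r)$ with $r\le\beta$. The value $v^*$ need not be known. It is among the at most $2N$ values of $\psi_1$ and $\psi_2$, so we use the largest of these thresholds for which $\beta$ is sufficient. ∎

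Algorithm 1 summarizes the procedure.

> **Algorithm 1: Natural strategy synthesis with overdraft $\varepsilon$**
>
> 1. Scale the costs and budgets to $\gamma$ and $\beta$.
> 2. Find the largest threshold $v$ for which $\beta$ is sufficient at $st_I$, and compute $move$.
> 3. Build the guards $P_\kappa$ and the rules of Lemma 1 for $act(st,z)=move(st,\beta-z)$.
> 4. Put $(\top^*\cdot\varphi_T\cdot\top^*,idle)$ at the head of every list and return the lists.

The overdraft cannot be dropped from Theorem 4.

**Theorem 5.** *For every $n$ there is an observable rfCGS with $O(n)$ states and $O(n)$-bit costs in which two agents can enforce $\top\,\mathbf U\,goal$ affordably, but every affordable natural strategy that does so has complexity at least $2^{n/2}/3$.*

*Proof.* Let $V=3^{2n+2}$. At a step of *price* $P$, agent 1 must pay $P$ and agent 2 must pay $V-P$. Other payments lead to $fail$. After a free initial step, the game has three phases.

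1. For $i=1,\dots,n$, the environment picks a state showing $i$ and a bit $x_i$. The price is $x_i3^i$.
2. For $i=1,\dots,n$, it picks a state showing $i$ and a bit $y_i$. The action of agent 1 names bits $u_i,p_i$, which the next state does not record. The price is $(1-u_i)3^i+(1-p_i)3^{n+i}+(p_i\oplus u_iy_i)3^{n+i+1}$.
3. At $ask$, agent 1 names a bit $p_{n+1}$. The price is $(1-p_{n+1})3^{2n+1}$, and the next state is $goal$.

Let $b=(2n+1)V$, $res(1)=\sum_{j=1}^{2n+1}3^j$ and $res(2)=b-res(1)$. On reaching $goal$, both agents are within budget iff the prices sum to exactly $res(1)$. The difference between these two numbers has the form $\sum_j\Delta_j3^j$ with $\Delta_j\in\{-1,0,1\}$, so it vanishes iff every $\Delta_j$ does. This means that $u_i=x_i$, $p_1=0$ and $p_{i+1}=p_i\oplus x_iy_i$. The coalition can therefore win, and to do so agent 1 must name $\bigoplus_ix_iy_i$ at $ask$.

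We finish with the argument of Impagliazzo and Williams (2010). The automata of a list of complexity $M$ have at most $3M$ states. Each state defines a rectangle: the $x$ for which it can be reached at the end of phase 1, times the $y$ for which the rest of the history is accepted from it. Ordering these rectangles by rule gives a list that computes the inner product. The matrix $((-1)^{x\cdot y})$ has spectral norm $2^{n/2}$, so a rectangle on which it is constant has at most $2^n$ entries.

Go through the list, deleting rows and columns so that each rectangle in turn becomes empty. When a rectangle is reached, its remaining part misses all earlier ones, so the inner product is constant there. Deleting its shorter side removes at most $2^{n/2}$ rows or columns. In the end all rows or all columns are gone, and hence $3M\cdot2^{n/2}\ge2^n$. ∎

## 6 CONCLUSION

We have determined how the two bounds of HumanATL[$\mathcal F$] interact in the worst case. For $d\ge2$ agents with separate budgets and sufficiently large $b$, reconstructing the spending with regular-expression guards costs a factor $b^{\Theta(d\log b)}$. In observable structures, a pooled budget avoids this cost. For a fixed number of agents, any fixed overdraft brings the complexity down to $N^{O(\log\log N)}$. When the modelled agents can read the coalition's batteries, the logic should therefore offer meter tests, since otherwise it may overstate the complexity of their plans superpolynomially.

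Three questions remain open. The games of Theorem 2 have exponentially many states, and we do not know whether polynomially many suffice. They also use the fact that histories do not record actions, and the price may differ when they do. Finally, we do not know whether the exponent $\log\log N$ in Theorem 4 can be replaced by a constant.
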